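\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A Wallach set for truncated Hua-Pickrell ensembles]
{A Wallach set for truncated Hua-Pickrell ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For real $m>0$ and complex $\delta$ with $2\re\delta>-m-1$, let $\X_n^{(m,\delta)}$ be the $n$-point orthogonal polynomial ensemble on the unit disc with weight $|(1-z)^\delta|^2(1-|z|^2)^{m-1}$. For integer $m$ and $\re\delta>-1/2$, Lin, Qiu and Wang obtained it by truncating a Hua-Pickrell unitary matrix. We determine how far this range can be enlarged. For $N>n\geq2$, the process $\X_n^{(m,\delta)}$ is the spectrum of the $n\times n$ corner of some conjugation-invariant random matrix in $\UU(N)$ if and only if
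\[
N=n+m\qquad\text{and}\qquad 2\re\delta\in\{-m,\dots,-2,-1\}\cup(-1,\infty).
\]
At the discrete values we construct such a matrix, and show that its law cannot be absolutely continuous. The law of the matrix is unique exactly when $2\re\delta=-m$.
\end{abstract}

\maketitle

\section{Introduction}

Many determinantal point processes were first met as eigenvalues of random matrices; see \cite{Fo,Kr} for examples. Their kernels often make sense for more values of the parameters than the matrices do. One may then ask whether the remaining values come from some other random matrix with the same symmetry. This paper answers the question for truncations of Hua-Pickrell matrices.

\subsection{Truncations of Haar and Hua-Pickrell unitary matrices}
Let $\sigma$ be the Lebesgue measure on the unit disc $\D$. For real $m>0$ and $\delta\in\C$, put
\[
d\mu^{(m,\delta)}(z)=|(1-z)^\delta|^2(1-|z|^2)^{m-1}d\sigma(z).
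\]
Polar coordinates around $z=1$ show that this measure is finite if and only if
\begin{equation}\label{range}
2\re\delta>-m-1.
\end{equation}
Under this condition, let $\X_n^{(m,\delta)}$ be the point process of $n$ points in $\D$ with joint law proportional to
\begin{equation}\label{OPE}
\prod_{i<j}|z_i-z_j|^2\prod_{i=1}^n d\mu^{(m,\delta)}(z_i).
\end{equation}
It is determinantal, and its kernel is that of the projection in $L^2(\mu^{(m,\delta)})$ onto the polynomials of degree less than $n$.

Write $[U]_n$ for the upper left $n\times n$ corner of a matrix $U$, and let $m$ be an integer. \.Zyczkowski and Sommers \cite{ZS} proved that if $U$ has the Haar distribution $\mu_{\UU(n+m)}$, then the eigenvalues of $[U]_n$ form $\X_n^{(m,0)}$. Lin, Qiu and Wang \cite{LQW} proved that they form $\X_n^{(m,\delta)}$ if $U$ has the Hua-Pickrell distribution
\begin{equation}\label{HP}
d\mu^{(\delta)}_{\UU(N)}(U)\,\propto\,\big|\det(I-U)^\delta\big|^2d\mu_{\UU(N)}(U),\qquad \re\delta>-1/2,
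\end{equation}
with $N=n+m$. They also showed that the limit as $n\to\infty$ is the weighted Bergman process of \cite{PV,Kr}, whatever $\delta$ is. For $m=1$, analogues at general inverse temperature are studied by Killip and Kozhan \cite{KK} and by Li and Valk\'o \cite{LV}. The equilibrium measure of the truncated ensemble with a point charge is the subject of \cite{BCM}.

\subsection{Hua-Pickrell measure outside the integrable range}
When $\re\delta\leq-1/2$, the right side of \eqref{HP} has infinite mass; these infinite measures are studied by Qiu \cite{Qi}. The process $\X_n^{(m,\delta)}$, however, exists in the whole half-plane \eqref{range}. It also has the same limit there, since for $\re\delta<0$ the argument in \cite[Section 4]{LQW} needs only the finiteness of $\mu^{(m,\delta)}$. What is missing is the unitary matrix.

Let $N>n$. We call a probability measure on $\UU(N)$, or a random matrix $U$ with that law, a \emph{model of size $N$} for $\X_n^{(m,\delta)}$ if it is invariant under conjugation and the eigenvalues of $[U]_n$ have the law of $\X_n^{(m,\delta)}$. Thus the spectrum of $U$ may have any distribution, and $U$ is compressed to a uniformly random subspace. Without invariance the question would be empty, because any $n$ points of $\D$ are the eigenvalues of a truncated CMV matrix; see \cite{KK}.

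\subsection{Main results}
We begin with examples beyond the range of \cite{LQW}.

\begin{theorem}\label{thm-example}
Let $n,m,k\in\mathbb{N}_+$ with $k\leq m$, let $N=n+m$, and let $\delta\in\C$ satisfy $2\re\delta=-k$. Take independent matrices $V$ and $W$ with laws $\mu_{\UU(N)}$ and $\mu^{(\delta+k)}_{\UU(N-k)}$. Then
\begin{equation}\label{model}
U=V\begin{bmatrix}W&0\\0&I_k\end{bmatrix}V^*
\end{equation}
is a model for $\X_n^{(m,\delta)}$.
\end{theorem}

The next theorem says that no other value of $\delta$ can be reached. For $m\in\mathbb{N}_+$, set
\[
\W_m=\{-m,\dots,-2,-1\}\cup(-1,\infty).
\]

\begin{theorem}\label{thm-delta}
Let $n,m\in\mathbb{N}_+$ and $2\re\delta>-m-1$. Then $\X_n^{(m,\delta)}$ has a model of size $n+m$ if and only if $2\re\delta\in\W_m$. If $2\re\delta=-k$ with $k\in\{1,\dots,m\}$, every such model satisfies
\[
\PP\big(\dim\ker(I-U)=k\big)>0.
\]
In particular, an absolutely continuous model of size $n+m$ exists only if $\re\delta>-1/2$.
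\end{theorem}

Matrices of another size do not help, and they cannot produce a non-integer $m$.

\begin{theorem}\label{thm-size}
Let $n\geq2$, let $m>0$ be real, and let $2\re\delta>-m-1$. If $\X_n^{(m,\delta)}$ has a model of size $N$, then $N=n+m$.
\end{theorem}

This fails for $n=1$; see Remark~\ref{rem-n1}. Finally, we find when the truncated spectrum determines the law of the whole matrix.

\begin{theorem}\label{thm-unique}
Let $n,m\in\mathbb{N}_+$ and $2\re\delta\in\W_m$. The model of size $n+m$ for $\X_n^{(m,\delta)}$ is unique if and only if $2\re\delta=-m$.
\end{theorem}

The shape of $\W_m$ is familiar from Gindikin's theorem \cite{Gi}, \cite[Chapter VII]{FK}. That theorem states that the Riesz distribution on $N\times N$ Hermitian matrices, the normalized continuation of $(\det x)^{a-N}\mathbf 1_{x>0}\,dx$, is a positive measure exactly when $a$ lies in the Wallach set $\{0,1,\dots,N-1\}\cup(N-1,\infty)$. With $a=N+2\re\delta$ and $N=n+m$, the set $\W_m$ corresponds to the part where $a>n-1$. The continuation of \eqref{HP} and its degenerations belong to the theory of degenerate principal series \cite{Sa,Ne2}. The laws \eqref{model} are unitary counterparts of the singular Riesz measures, and our concern is with their truncations.

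The necessity in Theorem~\ref{thm-delta} does not follow from a positivity criterion for the continuation of \eqref{HP}. As Theorem~\ref{thm-unique} shows, truncation loses information, so one has to exclude every distribution of the spectrum of $U$. We first use characters to recover the law of the single entry $U_{1,1}$ from the eigenvalues of $[U]_n$. We then show that the order of the singularity of this law at $1$ counts eigenvalues of $U$. For Theorem~\ref{thm-size}, we show that an exponent $m<N-n$ would need more clustering in the spectrum of $U$ than the repulsion in \eqref{OPE} allows. We know of no earlier work on these converse questions.

\section{Preliminaries}

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $n,m,N,\delta$ and on the law of $U$, but not on the small parameter $\eps$. A conjugation-invariant random unitary matrix will be realized as $V\diag(u_1,\dots,u_N)V^*$, where $V$ is Haar distributed and independent of $u=(u_1,\dots,u_N)$.

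\subsection{Powers of determinants}
If $B$ is invertible and $B+B^*\geq0$, put
\[
\Phi_\delta(B)=\prod_j|b_j^{\delta}|^2=\exp\big(2\re(\delta\tr\log B)\big),
\]
where the $b_j$ are the eigenvalues of $B$ and principal branches are used. The density in \eqref{HP} is $\Phi_\delta(I-U)$. The ratio $\Phi_\delta(B)/|\det B|^{2\re\delta}$ is bounded above and below by positive constants. If $S$ and the diagonal block $B_{11}$ are invertible, then
\begin{align}
\Phi_\delta(S^*BS)&=|\det S|^{4\re\delta}\,\Phi_\delta(B),\label{congruence}\\
\Phi_\delta(B)&=\Phi_\delta(B_{11})\,\Phi_\delta(B_{22}-B_{21}B_{11}^{-1}B_{12}).\label{schur}
\end{align}
Indeed, on the convex set $\{B+B^*>0\}$ the corresponding identities for $\tr\log$ hold modulo $2\pi i$, have continuous terms, and hold exactly at $B=I$. The general case follows by approximating $B$ with $B+\eps I$.

The argument for the following lemma is Neretin's \cite{Ne1}. The case $r=N$ is \cite[Theorem 1.1]{LQW}.

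\begin{lemma}\label{lem-tilt}
Let $n\leq r\leq N$ and $n<N$. Suppose that $\Phi_\delta(I-[U]_r)\,d\mu_{\UU(N)}(U)$ is a finite measure. Under its normalization, the eigenvalues of $[U]_n$ form $\X_n^{(N-n,\delta)}$.
\end{lemma}

\begin{proof}
Let $U=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ be Haar distributed, with $A=[U]_n$. The matrix $\Upsilon=D+C(I-A)^{-1}B$ is unitary, since $U$ maps $(x,y)$ to $(x,\Upsilon y)$ when $x=(I-A)^{-1}By$. Multiplying $U$ on the right by $\diag(I_n,R)$, with $R$ unitary, keeps $A$ and replaces $\Upsilon$ with $\Upsilon R$. Hence $\Upsilon$ is Haar distributed and independent of $A$. By \eqref{schur},
\[
\Phi_\delta(I-[U]_r)=\Phi_\delta(I-A)\,\Phi_\delta(I-[\Upsilon]_{r-n}).
\]
So the change of measure multiplies the law of $A$ by a constant times $\Phi_\delta(I-A)$. Now apply the theorem of \cite{ZS} recalled above.
\end{proof}

\subsection{Characters of the unitary group}
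We use standard facts from \cite{GW,Ma}. For a signature $\lambda=(\lambda_1\geq\dots\geq\lambda_N)\in\mathbb{Z}^N$, let $\pi_\lambda$ be the irreducible representation of $\UU(N)$ with highest weight $\lambda$, and let $\chi_\lambda$ be its character. For a partition $\alpha$, let $\ell(\alpha)$ be its length and $s_\alpha(A)$ the Schur polynomial of the eigenvalues of $A$.

Fix $n<N$. Let $\Lambda_n$ be the set of signatures with at most $n$ positive entries and at most $n$ negative entries, and put
\[
\mathcal{C}_n=\mathrm{span}\{\chi_\lambda:\lambda\in\Lambda_n\},\qquad
f^\natural(U)=\int f(VUV^*)\,d\mu_{\UU(N)}(V).
\]
Note that
\begin{equation}\label{products}
s_\alpha(U)\overline{s_\beta(U)}\in\mathcal{C}_n\qquad\text{if }\ell(\alpha),\ell(\beta)\leq n.
\end{equation}
Indeed, each highest weight in $\pi_\alpha\otimes\overline{\pi}_\beta$ is the sum of $\alpha$ and a weight of $\overline\pi_\beta$, so it has at most $n$ positive entries. Complex conjugation gives the bound on the negative entries.

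\begin{lemma}\label{lem-char}
$(\mathrm{i})$ If $f$ is a polynomial in the entries of $[U]_n$ and their conjugates, then $f^\natural\in\mathcal{C}_n$.

$(\mathrm{ii})$ Every element of $\mathcal{C}_n$ equals $f^\natural$ for some linear combination $f$ of the functions $s_\alpha([U]_n)\overline{s_\beta([U]_n)}$.
\end{lemma}

\begin{proof}
(i) The function $f$ is a finite sum of terms $\tr(F_\lambda\pi_\lambda(U))$. It is invariant under right multiplication by the subgroup $\diag(I_n,\UU(N-n))$. Averaging over this subgroup removes each $\lambda$ for which $\pi_\lambda$ has no nonzero fixed vector under it. By the Gelfand--Tsetlin branching rule, the remaining $\lambda$ satisfy $\lambda_i\geq0\geq\lambda_{i+n}$ for $1\leq i\leq N-n$, so they lie in $\Lambda_n$. By Schur's lemma, $\natural$ turns each term into a multiple of $\chi_\lambda$.

(ii) Let $\lambda\in\Lambda_n$. Let $\alpha$ be the partition formed by its positive entries, and $\beta$ the one formed by the absolute values of its negative entries. The representation $\pi=\pi_\alpha\otimes\overline\pi_\beta$ contains $\pi_\lambda$ once, generated by the product $v_+\otimes w_+$ of highest weight vectors. All its other constituents are lower in the dominance order. Let $\Pi$ be the orthogonal projection onto $\pi_\lambda$.

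The polynomial representations $\pi_\alpha,\pi_\beta$ extend to all matrices. With $P=\diag(I_n,0)$ we have
\[
f(U):=s_\alpha([U]_n)\overline{s_\beta([U]_n)}=\tr\big(\pi(P)\pi(U)\big).
\]
Hence the coefficient of $\chi_\lambda$ in $f^\natural$ is $\tr(\Pi\,\pi(P))/\dim\pi_\lambda$. Since $\ell(\alpha),\ell(\beta)\leq n$, both $\pi_\alpha(P)$ and $\pi_\beta(P)$ are nonzero orthogonal projections. So the range of $\pi(P)$ contains a unit vector $v\otimes w$, and $\tr(\Pi\,\pi(P))\geq\|\Pi(v\otimes w)\|^2$.

By irreducibility, neither of the real-analytic functions $\langle\pi_\alpha(g)v_+,v\rangle$ and $\langle\overline\pi_\beta(g)w_+,w\rangle$ vanishes identically on the connected group $\UU(N)$. Their product is therefore not identically zero, which gives $\Pi(v\otimes w)\neq0$. Together with (i), this shows that $f^\natural$ is a positive multiple of $\chi_\lambda$ plus a combination of lower characters from $\Lambda_n$. Only finitely many signatures lie below $\lambda$, so we conclude by induction.
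\end{proof}

\section{Proof of Theorem~\ref{thm-example}}

Put $r=N-k$. Let $\mathrm{St}$ be the Stiefel manifold of $N\times r$ matrices with orthonormal columns, and let $E\in\mathrm{St}$ consist of the first $r$ columns of $I_N$. We write $dX$ or $dQ$ for the uniform probability on $\mathrm{St}$, and $dW$ for the Haar probability on $\UU(r)$. If $Q=VE$, the matrix \eqref{model} equals
\[
U(Q,W)=I-Q(I-W)Q^*.
\]

\begin{lemma}\label{lem-jacobian}
There is a constant $c>0$ such that, for all measurable $F\geq0$ on $\mathrm{St}$,
\[
\int F(X)\,dX=c\iint F\big(U(Q,W)E\big)\,|\det(I-W)|^{2k}\,|\det(Q^*E)|^{2k}\,dW\,dQ.
\]
\end{lemma}

\begin{proof}
In the polar coordinates $Y=XH^{1/2}$, with $X\in\mathrm{St}$ and $H>0$, the Lebesgue measure on $\C^{N\times r}$ is
\begin{equation}\label{polar}
dY\,\propto\,(\det H)^k\,dH\,dX;
\end{equation}
see \cite[Section 3.2]{Fo}. The same formula with $k=0$ applies to $r\times r$ matrices $Z$. Comparing the two and using translation invariance, we see that $dY$ is proportional to the image of $|\det Z|^{2k}dZ\,dQ$ under the map $Y=E-QZ$.

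For almost every $Q$ the matrix $S=Q^*E$ is invertible. Substitute $Z=(I-T)S$, and write $T=WG^{1/2}$ in polar coordinates. Then $dZ\propto|\det S|^{2r}dG\,dW$, and
\[
H=Y^*Y=I-S^*S+(S-Z)^*(S-Z)=I+S^*(G-I)S.
\]
For fixed $Q$, this gives $dH=|\det S|^{2r}dG$. Thus $dY$ is proportional to the image of
\begin{equation}\label{second}
|\det Z|^{2k}\,\mathbf{1}_{G>0}\,dH\,dW\,dQ,
\end{equation}
where $G=I+S^{*-1}(H-I)S^{-1}$ and $Z=(I-WG^{1/2})S$.

Integrate a continuous function $F(Y)$ over $\{\|Y^*Y-I\|<\eps\}$, divide by the volume of the set of Hermitian matrices with $\|H-I\|<\eps$, and let $\eps\to0$. Formula \eqref{polar} yields a constant times $\int F\,dX$. In \eqref{second} the integrand is bounded, because $\|Z\|=\|E-Y\|\leq3$. For fixed $Q$ and $W$ we have $G\to I$, $Z\to(I-W)S$ and $Y\to U(Q,W)E$. Dominated convergence proves the identity for continuous $F$, and hence for all $F\geq0$.
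\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-example}]
For $X=U(Q,W)E$ and $S=Q^*E$ we have $I-E^*X=S^*(I-W)S$. Since $2\re\delta=-k$, formula \eqref{congruence} gives
\[
\Phi_\delta(I-E^*X)=|\det S|^{-2k}\,\Phi_\delta(I-W).
\]
The power of $|\det S|$ cancels the one in Lemma~\ref{lem-jacobian}, and we obtain
\[
\int F(X)\,\Phi_\delta(I-E^*X)\,dX=c\iint F\big(U(Q,W)E\big)\,\Phi_{\delta+k}(I-W)\,dW\,dQ.
\]
The right side is finite for $F=1$, as $\re(\delta+k)=k/2$. Therefore the measure in Lemma~\ref{lem-tilt} is finite, and under its normalization the first $r$ columns have the same law as those of \eqref{model}. Since $r\geq n$, that lemma completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm-delta}}

We first reduce the problem to one matrix entry.

\begin{lemma}\label{lem-entry}
Let $n,m\in\mathbb{N}_+$ and $2\re\delta>-m-1$. If $U$ is a model of size $N=n+m$ for $\X_n^{(m,\delta)}$, then the law of $U_{1,1}$ is proportional to $\mu^{(N-1,\delta)}$.
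\end{lemma}

\begin{proof}
Let $p$ be a polynomial in $z$ and $\overline z$. By Lemma~\ref{lem-char}, there is a symmetric polynomial $f$ in the eigenvalues of $[U]_n$ and their conjugates such that $f^\natural=p(U_{1,1})^\natural$. So $p(U_{1,1})$ and $f$ have the same expectation under every conjugation-invariant law. Take the law $\mu^{(\gamma)}_{\UU(N)}$ with $\re\gamma>-1/2$, and apply Lemma~\ref{lem-tilt} to the corners of sizes $1$ and $n$. This gives
\begin{equation}\label{continuation}
\frac{\int p\,d\mu^{(N-1,\gamma)}}{\mu^{(N-1,\gamma)}(\D)}=\E f\big(\X_n^{(m,\gamma)}\big).
\end{equation}
Each side is a ratio of integrals with positive denominator. If $|(1-z)^\gamma|^2$ is replaced by $(1-z)^a(1-\overline z)^b$, these integrals become holomorphic in $(a,b)$ for $\re(a+b)>-m-1$. Hence both sides of \eqref{continuation} are real-analytic in the half-plane $2\re\gamma>-m-1$, and the identity holds at $\gamma=\delta$. There its right side is $\E p(U_{1,1})$ for the given model. Moments determine a measure on $\overline\D$, so the lemma follows.
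\end{proof}

The next lemma is the source of the integrality. It uses only the order of magnitude of the density.

\begin{lemma}\label{lem-integer}
Let $U$ be a conjugation-invariant random matrix in $\UU(N)$, and let $1\leq s<N$. Suppose that $U_{1,1}$ has a density which lies between two positive multiples of
\[
|1-z|^{-s}(1-|z|^2)^{N-2}\,\mathbf 1_{\D}(z).
\]
Then $s$ is an integer and $\PP(\dim\ker(I-U)=s)>0$.
\end{lemma}

\begin{proof}
The squared moduli of a row of a Haar unitary matrix are uniformly distributed on the simplex. So we may write $U_{1,1}=\Gamma^{-1}\sum_j e_ju_j$, where $e_1,\dots,e_N$ are standard exponential variables, independent of each other and of $u$, and $\Gamma=\sum_je_j$. The variable $\Gamma$ has density proportional to $t^{N-1}e^{-t}$ and is independent of $U_{1,1}$. Put $1-u_j=\xi_j+i\eta_j$, so that $0\leq\xi_j\leq2$ and $\eta_j^2=\xi_j(2-\xi_j)$. Define real variables $X,Y$ by
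\[
X+iY=\Gamma(1-U_{1,1})=\sum_je_j(\xi_j+i\eta_j).
\]

\textbf{Step I.} Let $a=N-s\in(0,N)$ and $h(\eps,L)=\E[e^{-X/\eps};\,|Y|\leq L\eps]$. We claim that for small $\eps$ and all $L>0$, with constants independent of $L$,
\begin{equation}\label{three}
h(\eps,1)\geq c\eps^a,\qquad h(\eps,L)\leq C\eps^a\log(2+L),\qquad \E e^{-X/\eps}\leq C\eps^a\log(1/\eps).
\end{equation}
Write $1-U_{1,1}=x+iy$. The first bound comes from the event $\{\Gamma\leq1,\ \eps/2\leq x\leq\eps,\ |y|\leq\eps\}$. Since $s\geq1$, the density of $(x,y)$ is at most
\[
Cx^{N-2}(x+|y|)^{-s}\leq Cx^{a-1}(x+|y|)^{-1},\qquad x>0.
\]
For all $t,L>0$, it follows that
\[
\E[e^{-x/t};\,|y|\leq Lt]\leq C\int_0^\infty e^{-x/t}x^{a-1}\log(1+Lt/x)\,dx\leq Ct^a\log(2+L).
\]
As $|y|\leq1$, the choice $L=1/t$ gives $\E e^{-x/t}\leq Ct^a\log(2+1/t)$. Now condition on $\Gamma$ and take $t=\eps/\Gamma$. Since $\E[\Gamma^{-a}\log(2+\Gamma)]<\infty$, we get the other two bounds.

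\textbf{Step II.} For a positive integer $L$, let $\mathcal{B}$ be the event that $|\eta_j|\geq L(\eps+\xi_j)$ for some $j$. Fix $u$ in $\mathcal{B}$ and such an index $j$. Given $u$, the law of $(e_1,\dots,e_N)$ weighted by $e^{-X/\eps}$ has density $\exp(-\sum_ie_i(1+\xi_i/\eps))$ on the positive orthant. Consider the translations
\[
e_j\mapsto e_j+3l\eps/|\eta_j|,\qquad l=0,1,\dots,L-1.
\]
Each multiplies this density by at least $e^{-3}$. They map $\{|Y|\leq\eps\}$ to disjoint subsets of $\{|Y|\leq3L\eps\}$. Consequently,
\[
\E[e^{-X/\eps};\,|Y|\leq\eps,\ \mathcal{B}]\leq\frac{e^3}{L}\,h(\eps,3L)\leq C\eps^a\,\frac{\log(2+3L)}{L}.
\]
By the first bound in \eqref{three}, we can fix $L$ so that for all small $\eps$,
\begin{equation}\label{good}
\E[e^{-X/\eps};\,\mathcal{B}^c]\geq c\eps^{N-s}.
\end{equation}
From now on, constants may depend on this $L$.

\textbf{Step III.} On $\mathcal{B}^c$, an index with $\xi_j\leq1$ satisfies $\sqrt{\xi_j}\leq|\eta_j|<2L\max(\eps,\xi_j)$. So on $\mathcal B^c$ every index satisfies
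\[
\xi_j<4L^2\eps^2\qquad\text{or}\qquad\xi_j>1/(4L^2).
\]
Let $K_\eps=\#\{j:\xi_j<4L^2\eps^2\}$. On $\mathcal{B}^c$ we then have
\[
\E[e^{-X/\eps}\mid u]=\prod_{j=1}^N\frac{\eps}{\eps+\xi_j}\leq C\eps^{N-K_\eps},
\]
and \eqref{good} implies
\begin{equation}\label{sum}
\sum_{k=0}^N\eps^{s-k}\,\PP(K_\eps=k)\geq c.
\end{equation}
The terms with $k<s$ tend to zero with $\eps$. For the others, use the same product formula at the scale $\eps^2$. For every $u$, it gives $\E[e^{-X/\eps^2}\mid u]\geq c\eps^{2(N-K_\eps)}$. The last bound in \eqref{three} then yields
\[
\PP(K_\eps=k)\leq C\eps^{2(k-s)}\log(1/\eps).
\]
So the terms of \eqref{sum} with $k>s$ tend to zero as well. It follows that $s$ is an integer and $\liminf_{\eps\to0}\PP(K_\eps=s)>0$. Since $K_\eps\to\dim\ker(I-U)$ pointwise, the lemma is proved.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-delta}]
If $2\re\delta\in\W_m$, a model is given by \eqref{HP} or by Theorem~\ref{thm-example}. Conversely, let $U$ be a model of size $N=n+m$, and suppose that $s=-2\re\delta\geq1$. Then $s<m+1\leq N$, and Lemma~\ref{lem-entry} shows that Lemma~\ref{lem-integer} applies. Hence $s\in\{1,\dots,m\}$ and $\PP(\dim\ker(I-U)=s)>0$. This event has Haar measure zero, which proves the last assertion.
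\end{proof}

\section{Proof of Theorem~\ref{thm-size}}

Let $U$ be a model of size $N$, and put $M=N-n$. Given $u$, we realize $[U]_n$, up to unitary equivalence, as the compression of $\diag(u)$ to $\ker G^*$. Here $G$ is an $N\times M$ matrix of independent standard complex Gaussians, with rows $g_1,\dots,g_N$. For a set $S$ of $M$ indices, let $G_S$ be the submatrix with rows in $S$. Jacobi's identity for complementary minors and the Cauchy--Binet formula give
\begin{equation}\label{charpoly}
p(z):=\det(z-[U]_n)=\sum_{|S|=M}\frac{|\det G_S|^2}{\det G^*G}\prod_{j\notin S}(z-u_j).
\end{equation}

We work away from the point $1$. Let $J$ and $J'$ be the arcs of the unit circle defined by $\re\zeta\leq0$ and $\re\zeta\leq1/2$. Let $\mathcal{E}_\eps$ be the event that $p$ has a zero $z$ with $\re z\leq-1/2$ and $1-|z|^2\leq\eps^2$. The first lemma uses only the law \eqref{OPE}.

\begin{lemma}\label{lem-gas}
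For small $\eps$ we have $\PP(\mathcal{E}_\eps)\geq c\eps^{2m}$. Moreover, for each fixed $C_0>0$ and $l\in\{1,2\}$, uniformly in $\zeta\in J'$,
\[
\PP\big(|p((1+\eps)\zeta)|\leq C_0\eps^l\big)\leq C\eps^{l(m+l)}.
\]
\end{lemma}

\begin{proof}
For the first bound, restrict $z_2,\dots,z_n$ to fixed disjoint closed discs in $\{|z|<1/4\}$, and integrate \eqref{OPE} in $z_1$.

For the second, put $\rho(z)=|(1+\eps)\zeta-z|$. Then $\rho\geq\eps$ on $\D$. Also $\mu^{(m,\delta)}(\rho\leq t)\leq Ct^{m+1}$ for all $t>0$, because the measure is finite and $J'$ is at a positive distance from $1$. If the points are ordered by increasing $\rho$, then $\prod_{i<j}|z_i-z_j|^2\leq C\prod_i\rho(z_i)^{2(i-1)}$. With $q=m+2l$, we get
\[
\E|p((1+\eps)\zeta)|^{-q}\leq C\prod_{i=1}^n\int\rho^{2(i-1)-q}\,d\mu^{(m,\delta)}.
\]
By a dyadic decomposition, the $i$th integral is $O(\eps^{2(i-l)-1})$ for $i\leq l$ and $O(1)$ for $i>l$. The product is thus $O(\eps^{-l^2})$, and Markov's inequality gives the bound $C\eps^{lq-l^2}=C\eps^{l(m+l)}$.
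\end{proof}

The second lemma holds for each fixed spectrum $u$. Put
\[
t_{ij}=\frac{\eps}{\max(\eps,|u_i-u_j|)},\qquad T_{i,L}(\eps)=\prod_{j\in L}t_{ij}^2.
\]

\begin{lemma}\label{lem-fixed}
For small $\eps$, the following bounds hold with constants $c,C,C_0$ depending only on $N$.

$(\mathrm{i})$ We have
\[
\PP(\mathcal{E}_\eps\mid u)\leq C\sum_{i:\,u_i\in J}\ \sum_{|L|=M,\ i\notin L}T_{i,L}(\eps).
\]

$(\mathrm{ii})$ Let $F,L$ be disjoint sets of indices with $|F|=l\in\{1,2\}$ and $|L|=M$, and let $i\in F$. Suppose that $|u_a-u_i|\leq\eps$ for all $a\in F$, that $|\zeta|=1$, and that $|\zeta-u_i|\leq\eps$. Then
\[
\PP\big(|p((1+\eps)\zeta)|\leq C_0\eps^l\mid u\big)\geq c\prod_{j\in L}t_{ij}^{\,l}.
\]
\end{lemma}

\begin{proof}
(i) On $\mathcal{E}_\eps$, let $v\in\ker G^*$ be a unit eigenvector of the compression for the eigenvalue $z$. Then $\sum_ju_j|v_j|^2=z$, and so
\[
\sum_j|u_j-z|^2|v_j|^2=1-|z|^2\leq\eps^2.
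\]
Choose $i$ with $|v_i|$ maximal. Then $|v_i|\geq N^{-1/2}$ and $|u_i-z|\leq\sqrt N\eps$, so $u_i\in J$. Moreover,
\[
|u_j-u_i||v_j|\leq|u_j-z||v_j|+|u_i-z||v_i|\leq2\eps,
\]
whence $|v_j|\leq2t_{ij}$. The relation $\sum_j\overline v_jg_j=0$ now shows that $g_i$ lies in the ellipsoid
\[
\Big\{\sum_{j\neq i}b_jt_{ij}g_j:\ \sum_{j\neq i}|b_j|^2\leq4N^2\Big\}\subset\C^M.
\]
By Cauchy--Binet, its volume is a constant times $\sum_{|L|=M,\,i\notin L}T_{i,L}(\eps)|\det G_L|^2$. The row $g_i$ has bounded density and is independent of the other rows. Taking expectations and summing over $i$ proves (i).

(ii) Consider the event that $|g_j|\leq1$ for all $j\notin F$, that $|\det G_L|\geq1/2$, and that
\[
g_a=\sum_{j\in L}b_{aj}g_j\quad\text{with }|b_{aj}|^2\leq t_{ij},\qquad\text{for each }a\in F.
\]
The first two conditions have a fixed positive probability. The last one asks each $g_a$ to lie in a subset of the ball of radius $M$ with volume $|\det G_L|^2\prod_{j\in L}\pi t_{ij}$. So the event has probability at least $c\prod_{j\in L}t_{ij}^{\,l}$.

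On this event, $\det G^*G\geq1/4$. Fix $S$ in \eqref{charpoly}, and expand $\det G_S$ multilinearly in the rows indexed by $S\cap F$. In a nonzero term, these rows are replaced by distinct rows indexed by $L\setminus S$. Hence there is $L'\subset L\setminus S$ with
\[
|L'|=|S\cap F|\qquad\text{and}\qquad|\det G_S|^2\leq C\prod_{j\in L'}t_{ij}.
\]
Put $w=(1+\eps)\zeta$. For every $j$ we have $|w-u_j|\leq2\eps+|u_i-u_j|$, so $t_{ij}|w-u_j|\leq3\eps$. Apply this to the $l$ indices of $L'\cup(F\setminus S)$, noting that $t_{ij}=1$ for $j\in F$. Bound the other factors $|w-u_j|$ by $3$. Each term of \eqref{charpoly} at $z=w$ is then at most $C\eps^l$ in modulus.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm-size}]
We compare the two lemmas after integrating over $\zeta\in J'$. If $u_i\in J$, the arc $\{|\zeta-u_i|\leq\eps\}$ lies in $J'$ and has length at least $2\eps$. We also use that $t_{ij}\geq\eps/2$.

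\textbf{Step I.} We show that $m\leq M$. Since $\PP(\mathcal{E}_\eps)>0$, Lemma~\ref{lem-fixed}(i) gives an index $i$ with $\PP(u_i\in J)>0$. The case $l=1$ of the two lemmas yields
\[
\eps^{M+1}\,\PP(u_i\in J)\leq C\eps^{m+1},
\]
and the claim follows as $\eps\to0$.

\textbf{Step II.} Fix $i$ and $L$ with $|L|=M$ and $i\notin L$, and put $d=\min_{a\in L}|u_i-u_a|$. Since $n\geq2$, there is an index $b\notin L\cup\{i\}$. For $a\in L$, apply the case $l=2$ to the sets $F=\{i,a\}$ and $L_a=(L\setminus\{a\})\cup\{b\}$. We obtain
\[
\eps\,\E\big[T_{i,L_a}(\eps);\ u_i\in J,\ |u_i-u_a|\leq\eps\big]\leq C\eps^{2m+4}.
\]
Since $T_{i,L_a}(\eps)\geq(\eps/2)^2\,T_{i,L}(\eps)$, summing over $a$ gives
\begin{equation}\label{cluster}
\E\big[T_{i,L}(\eps);\ u_i\in J,\ d\leq\eps\big]\leq C\eps^{2m+1}.
\end{equation}
The left side is at most $1$, so after enlarging $C$ this holds for all $\eps>0$.

\textbf{Step III.} Let $\tau=2^\nu\eps$ with $\nu\in\mathbb N_+$. On $\{\tau/2<d\leq\tau\}$ we have $T_{i,L}(\eps)\leq(2\eps/\tau)^{2M}T_{i,L}(\tau)$. As $d\leq2$, applying \eqref{cluster} at each scale gives
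\[
\E\big[T_{i,L}(\eps);\ u_i\in J\big]
\leq C\sum_{\substack{\tau=2^\nu\eps\leq4\\ \nu\geq0}}\Big(\frac{\eps}{\tau}\Big)^{2M}\tau^{2m+1}
\leq C\big(\eps^{2M}+\eps^{2m+1}\big)\log(1/\eps).
\]
By Lemma~\ref{lem-fixed}(i), $\PP(\mathcal{E}_\eps)$ satisfies the same bound. But $\PP(\mathcal{E}_\eps)\geq c\eps^{2m}$, which forces $M\leq m$. Hence $m=M$.
\end{proof}

\begin{remark}\label{rem-n1}
The hypothesis $n\geq2$ is needed. For $N=2$ and given $u$, the entry $U_{1,1}$ is uniform on the chord from $u_1$ to $u_2$. A uniformly rotated chord at distance $t$ from the origin produces the density
\[
\frac{1}{2\pi}(1-t^2)^{-1/2}(|z|^2-t^2)^{-1/2},\qquad t<|z|<1.
\]
Integrating against $t^{2j+1}(1-t^2)^{1/2}dt$ gives a positive multiple of $|z|^{2j}$. For $0<m\leq1$, the Taylor coefficients of $(1-x)^{m-1}$ are nonnegative. So $\X_1^{(m,0)}$ has a model of size $2$ for every real $m\in(0,1]$.
\end{remark}

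\section{Proof of Theorem~\ref{thm-unique}}

Let $N=n+m$. We treat the two directions in turn.

\textbf{Step I.} Suppose that $2\re\delta\neq-m$. Put $k=0$ if $\re\delta>-1/2$, and $k=-2\re\delta$ otherwise. In both cases \eqref{model} is a model, and $r=N-k>n$. Choose a positive integer $q\geq2\re(\delta+k)$, and consider the class function
\[
h(W)=\det W\,\det(I-W)^q,\qquad W\in\UU(r).
\]
Since $|h(W)|\leq C\Phi_{\delta+k}(I-W)$ almost everywhere, the density of $W$ remains nonnegative when a small positive multiple of $\re h$ is added to it.

Given $V$, we have $[U]_n=I-S^*(I-W)S$ for a fixed $r\times n$ matrix $S$. As $r>n$, some line in $\C^r$ is orthogonal to the range of $S$. Let $R_\theta$ act as $e^{i\theta}$ on this line and as the identity on its orthogonal complement. Replacing $W$ by $WR_\theta$ preserves both the Haar measure and $[U]_n$. On the other hand, $h(WR_\theta)$ is a polynomial in $e^{i\theta}$ with no constant term. Averaging over $\theta$ gives
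\[
\int h(W)\,\varphi([U]_n)\,d\mu_{\UU(r)}(W)=0
\]
for every bounded measurable $\varphi$. The perturbation thus changes neither the total mass nor the law of $[U]_n$. It does change the law of the spectrum of $U$, because $\re h$ is a continuous class function with $\re h(-I)\neq0$. So the model is not unique.

\textbf{Step II.} Suppose that $2\re\delta=-m$, and let $U$ be any model of size $N$. On the event $\Omega=\{\dim\ker(I-U)=m\}$, let $W\in\UU(n)$ be a uniformly random matrix with the other $n$ eigenvalues of $U$. Then $\nu=\PP(\Omega,\ W\in\cdot\,)$ is a conjugation-invariant measure on $\UU(n)$ of mass at most $1$. For the model \eqref{model}, it equals $\nu_0=\mu^{(\delta+m)}_{\UU(n)}$.

Take partitions with $\ell(\alpha)\leq n-1$ and $\ell(\beta)\leq n$, and put $\beta^+=(\beta_1+1,\dots,\beta_n+1)$. For $0<x<1$, define
\[
\varphi_x(U)=\frac{(1-x)^m}{\det(I-xU)}\,s_\alpha(I-U)\,\overline{s_{\beta^+}(I-U)}.
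\]
The series $\det(I-xU)^{-1}=\sum_{j\geq0}x^js_{(j)}(U)$ converges uniformly on $\UU(N)$. By the binomial formula \cite[I.3, Example 10]{Ma}, $s_\kappa(I-U)$ is a linear combination of the $s_{\kappa'}(U)$ with $\kappa'\subset\kappa$. By Pieri's rule, multiplication by $s_{(j)}$ increases the length of a partition by at most one. So \eqref{products} shows that $\varphi_x$ is a uniform limit of elements of $\mathcal{C}_n$. By Lemma~\ref{lem-char}(ii), $\E\varphi_x(U)$ is the same for all models.

Every monomial of $s_{\beta^+}$ contains at least $n$ distinct variables. Together with the inequalities $|1-u_j|\leq2|1-xu_j|$ and $1-x\leq|1-xu_j|$, this shows that $\varphi_x$ is bounded uniformly in $x$ and $U$. It also shows that $\varphi_x(U)=0$ if $\dim\ker(I-U)>m$. As $x\to1$, we have $\varphi_x(U)\to0$ if $\dim\ker(I-U)<m$, while on $\Omega$,
\[
\varphi_x(U)\longrightarrow\frac{\overline{\det(I-W)}}{\det(I-W)}\,s_\alpha(I-W)\,\overline{s_\beta(I-W)}.
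\]
The ratio of determinants equals $(-1)^n\overline{\det W}$. By dominated convergence, and the binomial formula in $n$ variables, the integrals
\[
\int s_\alpha(W)\,(\det W)^{-j}\,d\nu(W),\qquad \ell(\alpha)\leq n-1,\quad j\geq1,
\]
are the same for all models.

These integrands are the characters of $\UU(n)$ with $\lambda_n\leq-1$, and their conjugates are the characters with $\lambda_1\geq1$. Every nontrivial irreducible character is of one of these two kinds. By the Peter--Weyl theorem,
\[
\nu=\nu_0+b\,\mu_{\UU(n)}
\]
for a real number $b$. Comparing masses gives $b\leq0$. Since $\re(\delta+m)=m/2>0$, the density of $\nu_0$ tends to zero at $W=I$, so the positivity of $\nu$ gives $b\geq0$. Hence $\nu=\nu_0$ and $\PP(\Omega)=1$. This determines the law of the spectrum of $U$, and therefore the law of $U$. \qed

\end{document}
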